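# One Exchange Suffices: A Short Proof of the Spectral Guarantee for Masked Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of *How Mask Matters* bounds the downstream error of a U-MAE minimizer by $O(L\sqrt{2\alpha}/\lambda_{k+1})+2\varepsilon$, by way of a matrix factorization loss. Read literally, the theorem is false: on a dataset of four images the bound is zero, yet every U-MAE minimizer has error at least $1/4$. For minimizers of the factorization loss, we give a short, self-contained proof of the stronger bound $9\alpha/\lambda_{k+1}$. The proof adds a label indicator to the span of the features and deletes one direction. It does not identify the minimizers or use the Eckart–Young theorem. The same argument bounds the error of every encoder by $O((\alpha+\delta)/\lambda_{k+1})$, where $\delta$ is its excess factorization loss.

## 1 Introduction

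A Masked Autoencoder (MAE) [5] learns features without labels by predicting the hidden patches of an image from the visible ones. To explain why such features help classification, the manuscript [1] introduces a regularized loss, U-MAE, and a graph on masked views. Its main result [1, Theorem 4.4] is
$$\zeta(f^\star)\le O\big(L\sqrt{2\alpha}/\lambda_{k+1}\big)+2\varepsilon. \tag{1}$$
Here $\zeta$ is the downstream error, $\alpha$ is the error of recovering labels from views, $k$ is the feature dimension, and $\lambda_{k+1}$ is a Laplacian eigenvalue. The constants $L$ and $\varepsilon$ describe the decoder.

Two objectives are involved. The statement takes $f^\star$ to minimize the U-MAE loss. The analysis bounds that loss from above by a factorization loss, and then studies the latter. An upper bound does not transfer minimizers, and in this case the difference matters. **We therefore do not prove (1) for the U-MAE minimizer: we disprove it.** We prove (1), in a stronger form, for the factorization minimizer. Our contributions are the following.

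- We replace the characterization of optimal features by one exchange of directions (Theorem 4.1).
- We deduce a downstream guarantee for every encoder (Theorem 4.3), which gives (1) for every factorization minimizer (Corollary 4.4). The whole proof of the guarantee is in Appendices A.1 and A.2.
- We show that (1) can fail for all U-MAE minimizers (Theorem 4.5), so the excess-loss term in our guarantee cannot be dropped for them.

## 2 Related work

**Guarantees for MAE.** We refer to the main text of the submission [1]; its appendix was not available to us. The published version [10] changes the regularizer and replaces (1) by a bound in terms of the pretraining loss. That approach is extended in [12]. We use no result from these papers.

**Spectral Theory of Contrastive Learning.** The closest earlier proof, and the simplest we know, is that of HaoChen et al. [4] for symmetric graphs. It identifies the minimizers through the Eckart–Young–Mirsky theorem, shows that label indicators have small Laplacian energy, expands them in an eigenbasis, and rounds scores to labels. For asymmetric factorization, Zhang, Wang and Wang [11, Theorems 3.2 and 3.3] describe the optimal features by a singular value decomposition and obtain the rate $\alpha/(1-\sigma_{k+1}^2)$. Our rate for exact minimizers is thus known, and our energy and rounding steps follow [4]. What we contribute is the exchange argument, which replaces both the identification of minimizers and the expansion. It is in the tradition of the Rayleigh–Ritz and Ky Fan variational principles [3].

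**Approximate Minimizers.** In [4], approximate minimizers need a separate perturbation analysis. As restated in [8], it adds a term of order $k'\delta/(\lambda_{k+1}-\lambda_{k'})^2$, for $k'\le k$. Analyses that avoid consecutive eigengaps appear in work on the excess risk of PCA [7] and in the trace-gap bounds of Zhai et al. [9]. Our proof treats exact and approximate minimizers together.

**Failures of Pretraining.** Reconstruction is known to favor features that can be poor for classification [2]. Saunshi et al. [8] construct bad contrastive minimizers in a regime where $\lambda_{k+1}=0$. Our example has $\lambda_{k+1}=1$ and rests on the classical XOR obstruction to linear separation [6].

## 3 Masked Autoencoding with a Uniformity Term

### 3.1 Problem Formulation

#### 3.1.1 MAE Pretraining

Draw an image $\bar x$ with label $y\in[r]$ and hide a uniformly random fraction $\rho$ of its patches. This gives a visible view $x_1$ and a hidden view $x_2$. Each view includes its patch positions, and $p$ denotes the positions of $x_2$. As in [1], there are finitely many views. Let $\mathcal X_1,\mathcal X_2$ be the sets of visible and hidden views of positive probability. An encoder $f:\mathcal X_1\to\mathbb R^k$, with $k<|\mathcal X_1|$, and a decoder $g$ have reconstruction loss
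$$L_{rec}(f,g)=\mathbb E\|g(f(x_1),p)-x_2\|^2 .$$

#### 3.1.2 Linear Evaluation

The downstream error is that of the best linear probe, with ties broken in a fixed order:
$$\zeta(f)=\min_{B\in\mathbb R^{k\times r}}\Pr\big[\arg\max_c\,(B^\top f(x_1))_c\ne y\big].$$
One can also classify an image by a vote over its views, as in [4]. A failed vote requires the misclassified views to have conditional probability at least $1/2$, so the best voting error is at most $2\zeta(f)$.

### 3.2 The U-MAE Loss

The decoder is subject to two conditions [1, Assumptions 3.2 and 3.3].

**Assumption 3.1** (Pseudo-inverse). *Some $f_g:\mathcal X_2\to\mathbb R^k$ satisfies $\|g(f_g(x_2),p)-x_2\|^2\le\varepsilon$ for all $x_2$.*

**Assumption 3.2** (Smoothness). *For all $z,z',p$, we have $\|g(z,p)-g(z',p)\|^2\le L\|z-z'\|^2$.*

For a coefficient $\gamma\ge0$ and independently drawn views $x_1^-,x_2^-$, the two forms of the loss [1, Eqs. (8) and (9)] are
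$$
\begin{aligned}
L_{\text{U-MAE}}&=L_{rec}-\gamma\,\mathbb E\|f(x_1)-f_g(x_2^-)\|^2,\\
L^{\rm sym}_{\text{U-MAE}}&=L_{rec}-\gamma\,\mathbb E\|f(x_1)-f(x_1^-)\|^2 .
\end{aligned}\tag{2}
$$
In (2), $f$ and $f_g$ take unit vectors as values. This convention is implicit in [1, Theorem 3.4], where squared distances become inner products, and without a norm bound the regularizers are unbounded. Theorems 4.1 and 4.3 below need neither this convention nor the two assumptions.

## 4 Generalization Theory

### 4.1 Spectral Formulation

**The Augmentation Graph.** Let $A\in\mathbb R^{\mathcal X_1\times\mathcal X_2}$ be the joint law of a visible and a hidden view of the same image. Following [1, Eq. (10)], the two masks are drawn independently here, although our upper bounds hold equally for complementary masks. Let $D_1,D_2$ be the diagonal matrices of the marginals, and set
$$\bar A=D_1^{-1/2}AD_2^{-1/2},\qquad \mathcal L=I-\bar A\bar A^\top .$$
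The Cauchy–Schwarz inequality for $\mathbb E[\phi(x_1)\psi(x_2)]$ says that $\|\bar A\|_{op}\le1$. Hence $0\preceq\mathcal L\preceq I$. Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $\mathcal L$. We assume $\lambda_{k+1}>0$, since otherwise (1) says nothing.

The main text of [1] does not define the Laplacian of an asymmetric matrix. In terms of the singular values of $\bar A$, ours has $\lambda_{k+1}=1-\sigma_{k+1}^2$. The usual normalized Laplacian of the bipartite graph gives $1-\sigma_{k+1}$, which is no larger. Our upper bounds therefore hold under both definitions.

**Asymmetric Matrix Factorization.** Associate with $f$ the matrix $U$ whose rows are $\sqrt{\Pr(x_1)}\,f(x_1)^\top$. The factorization loss of [1, Theorem 4.1] is $L_{mf}(U,V)=\|\bar A-UV^\top\|_F^2$, where $U$ and $V$ have $k$ columns. Define the *excess loss*
$$\delta(f)=\min_V L_{mf}(U,V)-\min_{U',V}L_{mf}(U',V).$$
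We call $f$ a *factorization minimizer* if $\delta(f)=0$. The key step is that vectors of small Laplacian energy lie near the span of the features.

**Theorem 4.1** (Exchange inequality). *Let $f$ be any encoder and let $S$ be the column space of $U$. For every $h\in\mathbb R^{\mathcal X_1}$,*
$$\sqrt{\lambda_{k+1}}\;\operatorname{dist}(h,S)\le\sqrt{h^\top\mathcal Lh}+\sqrt{\delta(f)}\,\|h\|. \tag{3}$$

The proof is in Appendix A.1. The idea is clearest when $\delta=0$ and $\dim S=k$. Adding $h$ to $S$ creates one new direction $u\perp S$. Deleting any direction from the enlarged space gives a competitor to $S$, and the best direction to delete is one of largest energy. Since $S$ is optimal, $u$ is such a direction. Its energy is then at least $\lambda_{k+1}$, so a vector of small energy has only a small component along it.

To apply this to labels, we use [1, Assumption 4.2].

**Assumption 4.2** (Recoverable labels). *For $i=1,2$, some $\hat y_i:\mathcal X_i\to[r]$ satisfies $\Pr[\hat y_i(x_i)\ne y]\le\alpha$.*

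For $\rho\ge1/2$, which includes the MAE value $0.75$, the case $i=1$ implies the case $i=2$. For $\rho<1/2$, the assumption has to be read as covering both views. Appendix A.5 verifies both statements.

**Theorem 4.3.** *Under Assumption 4.2, every encoder satisfies*
$$\zeta(f)\le\alpha+\frac{2\big(2\sqrt\alpha+\sqrt{\delta(f)}\big)^2}{\lambda_{k+1}}. \tag{4}$$
*In particular, every factorization minimizer $f^\star$ has $\zeta(f^\star)\le9\alpha/\lambda_{k+1}$.*

The proof is in Appendix A.2. The theorem allows repeated eigenvalues, linearly dependent features and any number of classes. It also recovers the form (1).

**Corollary 4.4.** *Under Assumptions 3.1, 3.2 and 4.2, every factorization minimizer satisfies*
$$\zeta(f^\star)\le C\,L\sqrt{2\alpha}/\lambda_{k+1}+2\varepsilon$$
*with $C=7$ if $L\ge1$. The bound holds for all $L$, with $C=77$, if $f_g$ has unit norm and the targets are scaled so that $\mathbb E\|x_2-\mathbb E[x_2\mid p]\|^2\ge1$.*

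The proof is in Appendix A.3. Some choice of scale is unavoidable in (1): multiplying all pixels and decoder outputs by $t$ multiplies $L$ and $\varepsilon$ by $t^2$, but changes neither the graph nor $\zeta(f^\star)$.

### 4.2 U-MAE Minimizers Need Not Factorize the Graph

Inequality (4) applies to a U-MAE minimizer as it does to any encoder. The next result shows that minimizing U-MAE does not make $\delta$ small.

**Theorem 4.5.** *There is a two-class dataset of four images with $\rho=3/4$, $k=4$, $\alpha=0$ and $\lambda_{k+1}=1$ that has the following property. Fix $\gamma\ge0$ and either loss in (2). Minimize it over all unit-norm $f,f_g$ and all $g$ satisfying Assumptions 3.1 and 3.2 with $\varepsilon=0$ and $L=3$. The minimum is attained, and every minimizer has $\zeta(f)\ge1/4$, even if the probe has a bias term.*

The proof is in Appendix A.4. The right side of (1) is zero here, whatever its hidden constant. The expressivity condition [1, Assumption 4.3] holds because every admissible encoder and decoder is allowed. Intuitively, reconstruction through a Lipschitz decoder keeps distant targets apart in feature space, even when they share a label.

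## 5 Conclusion

The spectral guarantee for the factorization loss follows from one exchange of directions, using Pythagoras' theorem, a dimension count and the Cauchy–Schwarz inequality. The same proof covers approximate minimizers. The guarantee does not pass to U-MAE minimizers under the assumptions of [1]. For them, (4) remains valid, and it is useful when their excess factorization loss is small.

## A Proofs

### A.1 Proof of Theorem 4.1

For a subspace $W$ with orthogonal projector $P_W$, put $\ell(W)=\|\bar A-P_W\bar A\|_F^2$. By least squares, $\min_VL_{mf}(U,V)=\ell(S)$, and likewise for every $U'$. Hence $\ell(S)\le\ell(W)+\delta$ whenever $\dim W\le k$.

We may assume $h\notin S$. Let $T=S+\mathbb Rh$, and let $u$ be the unit vector along $h-P_Sh$. For every unit vector $v\in T$, Pythagoras' theorem gives
$$\ell(T\cap v^\perp)=\ell(T)+\|\bar A^\top v\|^2=\ell(T)+1-v^\top\mathcal Lv. \tag{5}$$

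If $\dim T=k+1$, let $\mu$ be the maximum of $v^\top\mathcal Lv$ over unit vectors $v\in T$. Then $\mu\ge\lambda_{k+1}$, because $T$ contains a unit vector orthogonal to the first $k$ eigenvectors of $\mathcal L$. If $\dim T\le k$, let $\mu=1\ge\lambda_{k+1}$. In either case some subspace of dimension at most $k$ has loss $\ell(T)+1-\mu$: take $T\cap v^\perp$ for a maximizing $v$, or $T$ itself. Comparing it with $S=T\cap u^\perp$ in (5) yields
$$u^\top(\mu I-\mathcal L)u\le\delta .$$

As quadratic forms on $T$, both $\mathcal L$ and $\mu I-\mathcal L$ lie between $0$ and $\mu I$. Applying Cauchy–Schwarz to each,
$$\mu\operatorname{dist}(h,S)=\mu\,h^\top u=h^\top\mathcal Lu+h^\top(\mu I-\mathcal L)u\le\sqrt{\mu\,h^\top\mathcal Lh}+\sqrt{\mu\delta}\,\|h\|.$$
Divide by $\sqrt\mu$ and use $\mu\ge\lambda_{k+1}$. ∎

### A.2 Proof of Theorem 4.3

For each class $c$, define
$$h_c(x_1)=\sqrt{\Pr(x_1)}\,\mathbf 1[\hat y_1(x_1)=c],\qquad h'_c(x_2)=\sqrt{\Pr(x_2)}\,\mathbf 1[\hat y_2(x_2)=c].$$
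Then $\sum_c\|h_c\|^2=\sum_c\|h'_c\|^2=1$. Since $\|\bar A^\top h_c\|^2\ge2h_c^\top\bar Ah'_c-\|h'_c\|^2$,
$$\sum_ch_c^\top\mathcal Lh_c\le2-2\sum_ch_c^\top\bar Ah'_c=2\Pr[\hat y_1(x_1)\ne\hat y_2(x_2)]\le4\alpha .$$

Choose $B$ so that the $c$-th column of $UB$ is $P_Sh_c$. By (3) and the triangle inequality in $\mathbb R^r$,
$$\mathbb E\|B^\top f(x_1)-e_{\hat y_1(x_1)}\|^2=\sum_c\operatorname{dist}(h_c,S)^2\le\frac{(2\sqrt\alpha+\sqrt\delta)^2}{\lambda_{k+1}}. \tag{6}$$

If a score vector $s$ has $s_j\ge s_c$ for some $j\ne c$, then $\|s-e_c\|^2\ge(1-s_c)^2+s_j^2\ge1/2$. So the probe disagrees with $\hat y_1$ with probability at most twice the right side of (6). Adding $\Pr[\hat y_1(x_1)\ne y]\le\alpha$ gives (4). The last claim follows from $\lambda_{k+1}\le1$. ∎

### A.3 Proof of Corollary 4.4

We may take $\alpha\le1$, so $9\alpha\le(9/\sqrt2)\sqrt{2\alpha}$. Since $9/\sqrt2<7$, this settles the case $L\ge1$.

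In the second case, Assumptions 3.1 and 3.2 give $\|x_2-g(0,p)\|\le\sqrt\varepsilon+\sqrt L$. The conditional mean minimizes squared error, so $\sqrt\varepsilon+\sqrt L\ge1$. If $\varepsilon\ge1/2$, the claim is trivial. Otherwise $L\ge(1-1/\sqrt2)^2>1/12$, and $12\cdot9/\sqrt2<77$. ∎

### A.4 Proof of Theorem 4.5

**The data.** An image consists of four identical patches $(a,a,a,a)$, with $a$ uniform on $\{\pm e_1,\pm e_2\}\subset\mathbb R^2$. Its label is $c$ when $a=\pm e_c$. One patch is visible, and we write $x_1=(a,j)$ when it is in position $j$. Both views determine the label, so $\alpha=0$. The matrix $\bar A$ is block diagonal, with four $4\times4$ blocks whose entries all equal $1/4$. Hence $\sigma_5=0$, and $\lambda_5=1$ under both definitions of the Laplacian.

**Opposite targets force opposite features.** Suppose unit vectors $z,z'$ satisfy $g(z,p)=(a,a,a)$ and $g(z',p)=-(a,a,a)$. Assumption 3.2 gives $12\le3\|z-z'\|^2$, and therefore
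$$z'=-z. \tag{7}$$

**The minimizers.** Since $\varepsilon=0$, (7) applies to $f_g$ and gives $\mathbb Ef_g=0$. The expectation in the first regularizer of (2) thus equals $2$. In the second it equals $2-2\|\mathbb Ef\|^2\le2$. So both losses are at least $L_{rec}-2\gamma$.

The value $-2\gamma$ is attained. Let $f$ and $f_g$ send each view of $(a,a,a,a)$ to $(a,0,0)\in\mathbb R^4$, and let $g(z,p)$ be three copies of the first two coordinates of $z$. This choice satisfies both assumptions, with $L_{rec}=0$ and $\mathbb Ef=0$. It follows that every minimizer has $L_{rec}=0$. By (7), it satisfies $f(-a,j)=-f(a,j)$ for all $a$ and $j$.

**The error.** An affine probe divides $\mathbb R^4$ into two convex decision regions. One of them, say that of class $c$, omits the origin. It cannot contain both $f(e_c,j)$ and $f(-e_c,j)=-f(e_c,j)$. Thus for each $j$, at least one of the four equally likely views is misclassified, and $\zeta(f)\ge1/4$. ∎

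Voting does not help. At least one of the two images of class $c$ has half or more of its views misclassified. For the explicit minimizer above, which ignores position, all views of that image are misclassified.

### A.5 The Two Views in Assumption 4.2

Suppose $\rho\ge1/2$. Choose a uniformly random subset of the patches of $x_2$, of the same size as a visible view. Given $\bar x$, it has the law of $x_1$. Applying $\hat y_1$ to it gives a randomized classifier on $\mathcal X_2$ with error at most $\alpha$, and the Bayes classifier on $\mathcal X_2$ does at least as well.

For $\rho=1/3$, take the three-patch images $(a,a+y,a+2y)$, with $a,y$ independent and uniform in $\mathbb Z_3$. Any two patches determine $y$, so visible views have label error zero. Any two images with different labels agree in one position, so the graph is connected and $\lambda_2>0$. For $k=1$, the column of a factorization minimizer spans $\ker\mathcal L$, so the encoder is constant and has error $2/3$. Recoverability from visible views alone is therefore not enough when $\rho<1/2$.
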